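# Greedy Pivoting Is Exponential for the Subset Assignment Problem with Three Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the subset assignment problem of Ghandeharizadeh, Irani and Lam, each of $n$ items is stored on a subset of $d$ bins of limited capacity. For constant $d$, their greedy augmentation algorithm solves the LP relaxation in $O(n\log(nCZ))$ iterations, where $C$ is the largest cost and $Z$ the largest size. Its steps need not follow edges of the feasible polytope. We show that confining the greedy choice to edges can cost an exponential factor. We construct instances with three bins and $O(n)$-bit integer data on which the simplex method with the greatest improvement rule, started from empty bins, makes at least $2^{n/2}$ nondegenerate pivots, however ties are broken. The augmentation algorithm needs only $O(n^2)$ iterations on these instances. With four bins, the lower bound holds even if no item may be stored in more than two bins. It does not extend to all pivot rules: a rule that selects up to $d+1$ entering variables at a time needs only $2^{O(d)}n\log(nCZ)$ pivots.

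## 1 Introduction

We study the simplex method on the LP relaxation of the *subset assignment problem* [9]. An instance has $n$ items with sizes, $d$ bins with capacities, and a cost for storing each item on each subset of the bins. The linear program has a 0/1 constraint matrix, and only $d$ of its rows tie different items together. In the intended application $d$ is 3 or 4.

Ghandeharizadeh, Irani and Lam [9] solve this program by repeatedly applying an augmentation whose improvement is nearly the largest possible. An augmentation may leave the vertices of the polytope, so a separate procedure restores a vertex after each one. They observe that simplex pivots would make this procedure unnecessary, but warn that a pivot may be cut short by a small basic variable. They give no instance on which this slows convergence, and they leave open how many pivots the simplex method needs.

The simplex counterpart of their algorithm is the *greatest improvement rule*, which moves to the cheapest adjacent vertex. Following the example of Klee and Minty [12] for Dantzig's rule, Jeroslow [10] showed that this rule is exponential on general linear programs; see also Amenta and Ziegler [1]. Disser and Mosis [7] obtained an exponential bound from Markov decision processes, and Disser, Loho, Maat and Mosis [6] gave superpolynomial bounds for a class of rules containing it. Zadeh [13] showed that Dantzig's rule is exponential on network problems. In all of these constructions the number of coupling constraints grows with the instance. For polytopes with a single coupling constraint, Black and Steiner [2] proved that finding a shortest pivot sequence is NP-hard. In contrast, greatest improvement over all circuit directions converges in polynomially many steps on every linear program [4, 5].

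We prove that the greatest improvement rule needs $2^{n/2}$ pivots when there are just three bins (Theorem 9). The run starts from empty bins, as the algorithm of [9] does, and all numbers have $O(n)$ bits. So the rule has no bound of the form $g(d)\operatorname{poly}(n,\log C,\log Z)$, for any function $g$. We know of no earlier superpolynomial lower bound for this rule with a bounded number of coupling constraints.

The running time in [9] improves if an item may have at most two copies. With four bins, this restriction does not help the greatest improvement rule (Theorem 10). Some restriction on the pivot rule is needed in these theorems, because the analysis in [9] readily yields a fast rule that looks ahead (Lemma 11). We do not settle the case $d=2$.

### 1.1 Motivation

In the caching application, the bins are memory banks and the items are query results. The placement must be recomputed as the workload changes. The greatest improvement rule is attractive here: it maintains at most $d$ fractional items without a repair step, and it avoids the search through as many as $\binom{3^d}{d+1}$ augmentation profiles that dominates the running time in [9].

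Our instances show that this simplification loses the polynomial guarantee, already at the values of $d$ that arise in caches. They are worst-case instances. They use the arbitrary costs that the problem allows, rather than costs derived from read and write latencies, and their sizes span an exponential range. Exponentially large sizes are to be expected, in view of pseudopolynomial bounds such as that of Kitahara and Mizuno [11].

## 2 Problem Definition

The variable $x(p,S)\ge 0$ is the mass of item $p$ stored on the subset $S$ of the bins. We call $S$ an *option* for $p$. The linear program minimizes $\sum_{p,S}\operatorname{cost}(p,S)\,x(p,S)$ subject to

$$\sum_S x(p,S)=\operatorname{size}(p)\quad\text{for each item }p,$$

$$\sum_p\sum_{S\ni b}x(p,S)+\operatorname{slack}(b)=\operatorname{capacity}(b)\quad\text{for each bin }b,$$

with $\operatorname{slack}(b)\ge0$. The slack variables play the role of the extra items in [9]. In the *empty assignment*, every item is on $\varnothing$.

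At a nondegenerate vertex, each nonbasic variable defines an edge. Its *rate* is the decrease in cost per unit increase of the variable. Its *length* is the largest feasible increase. Its *gain* is rate times length. The greatest improvement rule, which we call the *greedy rule*, enters a variable of maximum positive gain. Ties are broken arbitrarily.

Adding a constant to all costs changes no rate. We therefore use negative costs, and a final shift makes them non-negative.

## 3 Preliminaries

Our instances make the greedy rule increment two binary counters in turn. Simulating a counter is a standard approach to lower bounds for pivot rules [7, 8]. The difficulty here is that all of the bits must communicate through three constraints.

Bit $j$ of each counter is an item of size proportional to $2^j$. Setting one bit and clearing all lower bits therefore leaves the loads almost unchanged. Each such item travels around a cycle of six options, which lets us give priority to low bits on some steps and to high bits on others. Tiny *tokens* remain basic in the bins that are not in use, so any move involving those bins is short. Two *clocks* pass the turn from one bin to the next.

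For about half of the run, exchanging the top bits of the two counters would be a very profitable augmentation. The greedy rule misses it because each of its two moves, taken alone, is cut short by a token.

### 3.1 Codes and costs

Fix $k\ge3$ and let

$$N=2^{4k+12},\qquad M=N^4,\qquad R=N^7.$$

We encode a subset $S$ of $\{b_1,b_2,b_3\}$ as a string $z_1z_2z_3$, where

$$z_1=[b_1\in S],\qquad z_2=[b_2\notin S],\qquad z_3=[b_3\in S].$$

The second coordinate is reversed, so $\varnothing$ is $010$. Changing a coordinate from 0 to 1 is going *up*, and the reverse is going *down*.

Each item has a set of *allowed* options with *base costs*. These lie in $[-5M,5M]$, and two base costs of one item differ by at most $5M$. An allowed option costs

$$\operatorname{cost}(p,S)=\operatorname{base}(p,S)-R\,\bigl(4[b_1\in S]+[b_2\in S]+2[b_3\in S]\bigr).$$

The second term is a reward for filling the bins. Every option that is not allowed costs at least $NR$. The *saving* of a move $(p,S,T)$ between allowed options is $\operatorname{base}(p,S)-\operatorname{base}(p,T)$. A move is *straight* if it changes exactly one coordinate.

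### 3.2 Tight assignments

**Definition 1.** An assignment is *tight* if it fills all three bins, uses only allowed options, and has exactly three fractional items, one for each coordinate. The item for coordinate $i$, its *holder*, is split between two options that differ only in coordinate $i$. Its masses on these options are its *up-mass* and *down-mass*. The *price* $\pi_i$ is the saving of the holder's move up between them.

**Lemma 2.** A tight assignment is a nondegenerate vertex. Slack variables and options that are not allowed have negative rate there. Every other nonbasic variable $x(p,T)$ corresponds to a move $(p,S,T)$. Here $S$ is the current option of $p$ or, if $p$ holds coordinate $i$, the one of its two options that agrees with $T$ in coordinate $i$.

Let $\Delta$ be the code of $T$ minus the code of $S$. The rate of the move is

$$\operatorname{base}(p,S)-\operatorname{base}(p,T)-\pi\cdot\Delta,$$

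which is at most $20M$. Its length is the minimum of $x(p,S)$, the up-mass of each holder with $\Delta_i=1$, and the down-mass of each holder with $\Delta_i=-1$.

*Proof.* There are $n+3$ positive variables. Their columns are independent because each holder adjusts the load of a different bin.

To keep the bins full while $p$ moves, the holder of each changed coordinate must shift the same amount in the opposite direction. By the choice of $S$, the item $p$ is not one of these holders. This gives the length. The rewards cancel because the loads do not change, which gives the rate. Each of its four terms is at most $5M$.

Increasing a slack variable loses a reward of at least $R$ per unit and saves at most $5M$. Increasing a variable that is not allowed costs at least $NR$ per unit, and the other changes recover less than $20R$. ∎

In particular, a straight move up along coordinate $i$ has rate equal to its saving minus $\pi_i$. A straight move down has rate equal to its saving plus $\pi_i$.

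## 4 The Construction

### 4.1 The items

The sizes are built from

$$\tau=N^2,\qquad \varphi=N^3,\qquad w=N^8,\qquad u=2w+2\varphi,\qquad s_j=2^ju.$$

Write $\sigma_j=s_0+\dots+s_{j-1}=s_j-u$.

There are *counter items* $A_j$ and $B_j$ of size $s_j$, for $0\le j<k$, and two *clocks* $X$ and $Y$ of size $w$. Each has six allowed options, called positions $0,\dots,5$. *Step $t$* leads from position $t$ to position $t+1$ modulo 6.

| position | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $A_j$ | 000 | 100 | 110 | 111 | 011 | 001 |
| $B_j$ | 111 | 110 | 100 | 000 | 001 | 011 |
| $X$ | 111 | 101 | 100 | 000 | 010 | 110 |
| $Y$ | 010 | 000 | 001 | 101 | 111 | 011 |

Position 0 has base cost 0, and the other base costs are determined by the savings of the steps. For both $A_j$ and $B_j$, step $t$ saves $g_t(j)$, where

$$g_0(j)=k-j,\qquad g_1(j)=4M+3(j+1)N^2,\qquad g_2(j)=2N,$$

$$g_3(j)=k\,8^{k-j},\qquad g_5(j)=N^2,$$

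and $g_4(j)$ makes the six values sum to zero. Note that $g_0(j)\le k<g_3(j)\le N/4096$. The only straight moves of a counter item are its steps and their reversals.

Steps 0, 1, 2 of $X$ save $-3M-N,\ 3M,\ N$. Steps 0, 1, 2 of $Y$ save $-3M-N,\ N,\ 3M$. For each clock, steps 3, 4, 5 repeat these values.

There are also four *tokens* and a *starter* $W$. Each has two allowed options, and the down option has base cost 0.

| item | size | coordinate | down | up | saving of going up |
|---|---|---|---|---|---|
| $T_1$ | $\tau+1$ | 1 | 010 | 110 | $2M$ |
| $T_3$ | $\tau+1$ | 3 | 000 | 001 | $-2M$ |
| $T^+$ | $\varphi+1$ | 2 | 001 | 011 | $4M$ |
| $T^-$ | $\varphi+1$ | 2 | 000 | 010 | $-4M$ |
| $W$ | $u-w+\tau+N$ | 3 | 010 | 011 | $2M$ |

This makes $n=2k+7$ items. Among the options that are not allowed, $\varnothing$ costs $N^{18}$ for $B_j$, $T_3$ and $T^+$, and costs $N^8$ for $A_j$. All others cost $N^{40}$. The capacities of $b_1,b_2,b_3$ are

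$$\sigma_k+w+\tau,\qquad \sigma_k+2w+2\varphi+\tau+2,\qquad \sigma_k+\varphi+\tau+N+2.$$

Apart from $W$, the moves have a symmetry that we call the *mirror*. It exchanges coordinates 1 and 3 and exchanges up with down. It swaps $A_j$ with $B_j$ (preserving positions), $T_1$ with $T_3$, and $T^+$ with $T^-$. It advances each clock by three positions. The mirror preserves sizes and savings, and hence the rates and lengths in Lemma 2.

Once $W$ is entirely up, its only move has rate $\pi_3-2M$. Every assignment in Section 4.3 has $\pi_3\le2N$ and $\pi_1\ge-2N$, and so does its mirror image. Thus $W$ never moves there, and we ignore it.

### 4.2 Resting coordinates

A coordinate of a tight assignment *rests* in the following four cases.

| coordinate | holder | up-mass | down-mass | price | open direction |
|---|---|---|---|---|---|
| 1 | $T_1$ | $\tau$ | 1 | $2M$ | up |
| 3 | $T_3$ | 1 | $\tau$ | $-2M$ | down |
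| 2, *high* | $T^+$, with $T^-$ up | $\varphi$ | 1 | $4M$ | up |
| 2, *low* | $T^-$, with $T^+$ down | 1 | $\varphi$ | $-4M$ | down |

A *side move* changes at least one resting coordinate. It is *open* if it changes resting coordinates only in their open directions, and *closed* otherwise. No token has an open side move. If exactly one coordinate does not rest, then every move is either a side move or a straight move along that coordinate.

**Lemma 3.** Consider a tight assignment in which at least two coordinates rest.

(a) A side move gains at most $20M\varphi$. It gains at most $20M\tau$ if it changes a resting coordinate other than 2, and at most $20M$ if it is closed.

(b) Suppose that coordinate 2 rests and that any coordinate that does not rest has $|\pi_i|\le N$. Then an open side move of a counter item gains less than $M\tau$. Its rate is negative if it changes a resting coordinate other than 2.

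*Proof.* Part (a) follows from Lemma 2.

For (b), the quantities $\operatorname{base}(A_j,z)+4Mz_2$ and $\operatorname{base}(B_j,z)-4Mz_2$ each vary by at most $5kN^2$ over the six positions. So the saving of the move is at most $4M|\Delta_2|+5kN^2$.

The move is open, so $\pi_2\Delta_2=4M|\Delta_2|$. Each other resting coordinate that it changes subtracts $2M$ from the rate, and a coordinate that does not rest adds at most $N$. The rate is therefore at most $6kN^2$, and it is negative in the stated case. The length is at most $\varphi$, and $6kN^2\varphi<M\tau$. ∎

### 4.3 One round

**Definition 4.** A tight assignment is a *carry of $A$ at $m$* if:

- all three coordinates rest, coordinate 2 is high, and $W$ is up;
- $X$ is at 111 and $Y$ is at 010;
- $A_m$ is at position 1, and $A_0,\dots,A_{m-1}$ are at position 4;
- every other counter item is at position 0 or 3.

A *carry of $B$ at $m$* is the mirror image of such an assignment.

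The next three lemmas follow the greedy rule from a carry of $A$ to a carry of $B$. Items that are not mentioned stay where they are. In each pivot described, exactly one variable drops to zero.

**Lemma 5.** From a carry of $A$ at $m$, the greedy rule makes $m+4$ pivots along coordinate 2. Afterwards all coordinates rest and coordinate 2 is low. The item $A_m$ is at position 2, the items $A_0,\dots,A_{m-1}$ are at position 5, $X$ is at 101, and $Y$ is at 000.

*Proof.* Step 1 of $A_m$ has rate $g_1(m)-4M\ge3N^2$ and length $\varphi$. Its gain exceeds $20M$, so it beats every closed move. No other item can move straight up along coordinate 2. By Lemma 3(b), all other open moves of counter items have negative rate. The only open move of a clock takes $X$ to 110, at rate $-N-2M$.

So $A_m$ moves first. Now $T^+$ is down, and $A_m$ holds coordinate 2 with price $g_1(m)$ and down-mass

$$s_m-\varphi=\sigma_m+2w+\varphi.$$

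Let $D=\{A_0,\dots,A_{m-1},X,Y\}$. Each member of $D$ can move straight down along coordinate 2. For $A_j$ the rate is

$$g_4(j)+g_1(m)=3(m-j)N^2-N^2-2N-g_0(j)-g_3(j)\ge N^2.$$

For a clock it is $g_1(m)-3M-N\ge M$. The total size of $D$ is $\sigma_m+2w$, so each of these moves can be made in full and gains at least $N^2w$. Once it is made, its reversal has negative rate.

The only other straight moves along coordinate 2 are that of $T^+$, which has negative rate, and that of $T^-$, which gains at most $20M(\varphi+1)$. Side moves gain at most $20M\tau$. Hence the rule moves all of $D$, in some order.

The down-mass of $A_m$ is then $\varphi$. Moving $T^-$ down gains more than $8M\varphi>20M\tau$, so this is the next pivot. It completes the step of $A_m$ and leaves coordinate 2 resting low. ∎

**Lemma 6.** Continue from the end of Lemma 5. Suppose that some item of $B$ is at position 0, and let $\ell$ be the least index of such an item. The greedy rule makes $m+\ell+5$ pivots along coordinate 3. Afterwards all coordinates rest, and:

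- $A_m$ is at position 3, and $A_0,\dots,A_{m-1}$ are at position 0;
- $B_\ell$ is at position 1, and $B_0,\dots,B_{\ell-1}$ are at position 4;
- $X$ is at 100 and $Y$ is at 001.

*Proof.* The following table lists the straight moves along coordinate 3 that occur in this phase and have positive saving. Every other straight move along this coordinate is the reversal of one of them.

| up | saving | down | saving |
|---|---|---|---|
| $A_m$ from position 2 | $2N$ | $X$ from 101 | $3M$ |
| $Y$ from 000 | $N$ | $T_3$ | $2M$ |
| $B_j$ from position 3 | $g_3(j)$ | $A_j$ from position 5 | $N^2$ |
| | | $B_j$ from position 0 | $g_0(j)$ |

*(i) $X$ starts the phase.* The only open move of a clock takes $X$ from 101 to 100. It has rate $M$ and length $\tau$, so by Lemma 3 it is chosen. Now $T_3$ is up, and $X$ holds coordinate 3 with price $-3M$ and up-mass $w-\tau$.

In (ii)–(v), the chosen move always gains more than $20M(\varphi+1)$. It therefore beats all side moves and the move of $T_3$, and we compare it only with the remaining straight moves.

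*(ii) $A_m$ takes over.* All down moves have negative rate, and all up moves have length $w-\tau$. The largest saving belongs to $A_m$. Its pivot brings $X$ entirely to 100. Now $A_m$ is the holder, with price $2N$ and down-mass $\sigma_m+u-w+\tau$.

*(iii) The lower bits of $A$ are cleared.* All up moves have negative rate. Each $A_j$ at position 5 can move down in full, gaining at least $N^2u$. An item of $B$ gains at most $3N\cdot2^ku<N^2u$, and the other down moves have rate at most zero. So $A_0,\dots,A_{m-1}$ move to position 0. The holder is left with down-mass $u-w+\tau<u$.

*(iv) $B_\ell$ is selected.* Up moves still have negative rate. The only down moves with positive rate are those of the items of $B$ at position 0. All have length $u-w+\tau$, and $g_0$ is decreasing, so $B_\ell$ is chosen. This completes the step of the holder. Now $B_\ell$ is the holder, with price $-g_0(\ell)$ and up-mass $\sigma_\ell+w-\tau$.

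*(v) $Y$ and the lower bits of $B$ move.* The moves with positive rate are the up moves of $Y$ and of the items of $B$ at position 3. The clock gains at least $N(w-\tau)$. The item $B_j$ gains at most

$$2g_3(j)s_j\le2k8^ku<N(w-\tau).$$

So $Y$ moves first.

If $\ell>0$, then $Y$ moves in full, and $B_0,\dots,B_{\ell-1}$ follow in this order. To see this, suppose that $B_j$ is next. The holder's up-mass is then at least $s_j-\tau>s_j/2$, so $B_j$ gains more than $g_3(j)s_j/2$. The product $g_3(j)s_j$ falls by a factor of 4 with each index. Hence this gain exceeds $2g_3(i)s_i$ for every $i>j$.

The last item to move is $Y$ if $\ell=0$, and $B_{\ell-1}$ otherwise. It completes the step of $B_\ell$ and becomes the holder, with down-mass $\tau$ and price $0<\pi_3\le N$.

*(vi) $T_3$ ends the phase.* Every remaining up move saves less than $\pi_3$. All down moves have length $\tau$, and the best is that of $T_3$, which gains more than $2M\tau$.

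Closed moves and side moves of counter items gain less than $M\tau$, by Lemma 3. The only open side move of a clock takes $Y$ from 001 to 101 and gains $M\tau$. So $T_3$ is chosen. This completes the holder's step, and coordinate 3 rests again. ∎

**Lemma 7.** From the end of Lemma 6, the greedy rule makes three pivots along coordinate 1 and reaches a carry of $B$ at $\ell$.

*Proof.* The clock $X$ has no open move. The open moves of $Y$ lead to 000, at negative rate, and to 101, with gain $M\tau$. By Lemma 3 the latter is chosen. Now $T_1$ is down, and $Y$ holds coordinate 1 with price $3M$ and down-mass $w-\tau$.

The straight moves along coordinate 1 with positive saving are as follows. Going up, $T_1$ saves $2M$, and $A_j$ at position 0 saves at most $k$. Going down, $X$ saves $N$, and $A_j$ at position 3 saves less than $N$. Thus all up moves have negative rate. All down moves have length $w-\tau$, and $X$ has the best one. Its gain exceeds that of every side move.

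After this pivot, $Y$ is entirely at 101, and $X$ is the holder with price $-N$ and up-mass $\tau$. All down moves now have negative rate. All up moves have length $\tau$, and the best is that of $T_1$, which gains more than $2M\tau$. The only open side move of a clock takes $Y$ to 000, at negative rate. Lemma 3 rules out the other side moves.

So $T_1$ is chosen, $X$ arrives entirely at 000, and coordinate 1 rests. Coordinate 2 is still low, and the clocks are at the mirror images of 111 and 010. Together with Lemma 6, this is a carry of $B$ at $\ell$. ∎

### 4.4 Number of pivots

The starter $W$ sets the counters in motion. The proof of the following lemma is in Appendix A.

**Lemma 8.** From the empty assignment, the greedy rule reaches, by nondegenerate pivots, a carry of $B$ at 0 in which all other counter items are at position 0.

**Theorem 9.** For every odd $n\ge13$ there is an instance with $n$ items, three bins, and non-negative integer data of $O(n)$ bits each, on which the greatest improvement rule, started from the empty assignment, makes at least $2^{n/2}$ nondegenerate pivots. This holds for every way of breaking ties.

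*Proof.* Take the instance above with $n=2k+7$. Every number in it has $O(\log N)=O(n)$ bits.

Read position 0 as the bit 0 and position 3 as the bit 1. In a carry at $m$, one counter is partway through an increment that sets bit $m$ and clears the lower bits. Lemmas 5–7, or their mirror images, complete this increment and begin an increment of the other counter, provided that the other counter has a zero bit. Call this a *round*. A round has at least 12 pivots.

By Lemma 8, both counters start at zero and $B$ goes first. The round that completes increment $t$ of $B$ begins increment $t$ of $A$, which is possible for $t\le2^k-1$. The round that completes increment $t$ of $A$ begins increment $t+1$ of $B$, which is possible for $t\le2^k-2$. The number of pivots is therefore at least

$$12\,(2^{k+1}-3)\ge2^{k+4}\ge2^{n/2}.\qquad∎$$

For comparison, when $d$ is constant each iteration of the algorithm in [9] removes an $\Omega(1/n)$ fraction of the gap to the optimum [9, Lemmas 6 and 7]. It therefore finishes these instances in $O(n\log(nCZ))=O(n^2)$ iterations.

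Only the two clocks have an allowed option with three copies. One more bin removes this option, as shown in Appendix B.

**Theorem 10.** For every even $n\ge14$, the conclusion of Theorem 9 holds for an instance with $n$ items and four bins in which the only options are the subsets of size at most two.

### 4.5 Looking further ahead

The lower bound depends on judging one entering variable at a time. The following consequence of the analysis in [9] is proved in Appendix C.

**Lemma 11.** For non-negative integer data, there is a simplex pivot rule that selects up to $d+1$ candidate entering variables at a time and reaches an optimal assignment in $2^{O(d)}n\log(2nCZ)$ pivots.

## A Proof of Lemma 8

While a bin has free space, its slack variable is basic and takes the place of a holder. A move that enters such a bin earns its reward and is limited by the free space. A move that leaves it loses the reward. Full bins behave as in Lemma 2. Options of cost $N^{40}$ have negative rate throughout, as does a return to $\varnothing$ by an item for which $\varnothing$ is not allowed.

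*The items $B_j$, $T_3$ and $T^+$.* While one of these is on $\varnothing$, it can gain more than $N^{18}$. Every other item has rate at most $2N^8$ and size at most $N^9$. Each of the listed items fits entirely on its cheapest option, so they all move there: $B_j$ to 111, $T_3$ up, and $T^+$ down. The free space in $(b_1,b_2,b_3)$ is then

$$(w+\tau,\ \sigma_k+2w+\varphi,\ N).$$

*The items $A_j$.* Moving $A_j$ from $\varnothing$ to 000 gains at least $N^8u$. Its other allowed options use $b_1$ or $b_3$, so they gain at most $(N^8+8R)(w+\tau)<N^8u$. Any move between allowed options gains at most $8R\cdot2^ku<N^8u$. So every $A_j$ moves to 000, leaving free space $(w+\tau,\ 2w+\varphi,\ N)$.

*The clock $X$.* Moving $X$ from 010 to 100 gains at least $(5R-5M)w$. A move that enters $b_3$ gains at most $8RN$. Among the others, only this move of $X$ enters both $b_1$ and $b_2$. A move that enters just one of them gains at most $(4R+5M)(w+\tau)$, and a move that enters no bin has negative rate. So $X$ moves to 100, leaving free space $(\tau,\ w+\varphi,\ N)$.

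*The items $Y$ and $T^-$.* Moves that enter $b_1$ or $b_3$ now gain at most $8R\tau$. Any other move with positive rate must enter $b_2$ and leave no bin. The only such moves take $Y$ to 000 and $T^-$ down. First $Y$ moves, gaining at least $(R-5M)w$. Then $T^-$ fills the remaining $\varphi$ units of $b_2$, gaining more than $R\varphi$. Coordinate 2 now rests low.

*The token $T_1$.* Moving $T_1$ up has rate $4R+2M$ and length $\tau$. The other moves that enter $b_1$ but not $b_3$ take an item $A_j$ to 100, which saves at most $k$, or to 110, which has length 1. Moves that enter $b_3$ gain at most $7RN$, and the remaining moves gain at most $20M\varphi$. So $T_1$ fills $b_1$, and coordinate 1 rests.

*The starter.* Moving $W$ up has rate $2R+2M$ and length $N$. Closed moves gain at most $3R$, and moves that do not enter $b_3$ gain at most $20M\varphi$. The remaining competitors take $A_j$ to 001, $X$ to 101, or $Y$ to 001 or 101. They have length at most $N$ and rate at most $2R+M+N$. So $W$ fills $b_3$.

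The assignment is now tight. Coordinates 1 and 2 rest, $T_3$ is up, $X$ is at 100, $Y$ is at 000, and all counter items are at position 0. The holder of coordinate 3 is $W$, with price $2M$ and down-mass $u-w+\tau$.

This is the situation at the start of part (iv) of the proof of Lemma 6, with $W$ in place of $A_m$. As there, all up moves have negative rate, and the best down move belongs to $B_0$. That pivot brings $W$ entirely up. Parts (v) and (vi), followed by Lemma 7, then lead to a carry of $B$ at 0. In each pivot above, exactly one variable drops to zero. ∎

## B Proof of Theorem 10

Start from the three-bin instance and let $K=N^{10}$. Make the following changes.

- Add a bin $b_4$ of capacity $K$, and increase the capacities of $b_1$ and $b_2$ by 1.
- For each clock, replace the option $\{b_1,b_2,b_3\}$ by $\{b_3,b_4\}$, at the same cost.
- Add an item $Q$ of size $K+1$. It costs 0 on $\{b_4\}$ and on $\{b_1,b_2\}$, and it costs $N^{30}$ on $\varnothing$.

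Delete all options with more than two bins, and give every remaining new option cost $N^{40}$. Options of this cost again have negative rate throughout the run that we describe. There are now $2k+8$ items.

The first pivot moves $K$ units of $Q$ to $\{b_4\}$, since the other bins have capacity less than $K$. The second moves the last unit of $Q$ to $\{b_1,b_2\}$. Both gain at least $N^{30}$, while any other item gains less than $N^{28}$.

Consider the face on which $b_4$ is full, $x(Q,\varnothing)=0$, and no option of cost $N^{40}$ is used. If $t$ is the total mass of the clocks on $\{b_3,b_4\}$, then on this face

$$x(Q,\{b_4\})=K-t,\qquad x(Q,\{b_1,b_2\})=1+t.$$

Both quantities are positive because $t\le2w<K$. Thus a unit of a clock on $\{b_3,b_4\}$ takes up one unit in each of $b_1,b_2,b_3$. The face is therefore affinely isomorphic to the corresponding face of the three-bin polytope, with the same costs and with corresponding edges. The current vertex corresponds to the empty assignment.

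It remains to check that the run stays on this face. The variable $x(Q,\varnothing)$ has negative rate because of its cost. Increasing $\operatorname{slack}(b_4)$ shifts mass of $Q$ into $b_1$ and $b_2$ at no saving. Making room in one of these bins costs nothing if it has free space, and otherwise costs at least $R-5M$ per unit. So this rate is never positive.

The greedy rule therefore follows the three-bin run and makes at least $2^{k+4}=2^{n/2}$ nondegenerate pivots. ∎

## C Proof of Lemma 11

We use two facts from [9]. First, if a vertex costs $\Gamma$ more than the optimum, then some augmentation with at most $d+1$ moves lowers its cost by $\Omega(\Gamma/(n+d))$ [9, Lemma 7]. Second, the coordinates of a vertex have a common denominator of at most $d^{d/2}$ [9, Lemma 9]. Hence two different vertex costs differ by at least $d^{-d}$.

At a non-optimal vertex, choose the augmentation with the greatest improvement. Let $J$ consist of the current basis and the at most $d+1$ variables that this augmentation increases. Run Bland's rule [3], allowing only variables of $J$ to enter, until none of them has positive rate. The resulting vertex is optimal among the solutions supported on $J$, so it is at least as good as the result of the augmentation. Then repeat.

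The set $J$ has at most $n+2d+1$ variables, including at least one for each item. An item with only one variable in $J$ keeps that variable basic. At most $4d+2$ other variables remain. Since Bland's rule does not repeat a basis, each repetition makes at most $2^{4d+2}$ pivots.

The initial gap is at most $nCZ$, and each repetition removes an $\Omega(1/(n+d))$ fraction of it. After $O\bigl((n+d)\log(2nCZd^d)\bigr)$ repetitions the gap is below $d^{-d}$, so it is zero. ∎
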